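# Optimal Confidence Bounds for Online Inverse Reinforcement Learning under Occlusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse reinforcement learning (IRL) estimates an expert's reward from trajectories that arrive over time and may be partly hidden. For maximum entropy IRL with $K$ features and discount factor $\gamma$, the guarantee of Arora, Doshi and Banerjee bounds the log-likelihood loss after $n$ trajectories by a term of order $n^{-1/2}$ plus an imputation error. We show that the best loss that can be guaranteed with confidence $1-\delta$ under arbitrary occlusion has order

$$\frac1n\left(\frac{K\,(K+\log(1/\delta))}{1-\gamma}+K\log\log n\right)$$

whenever this quantity is at most one. An incremental method attains it with no imputation error and no identifiability assumption. A lower bound matches every term, including the iterated logarithm. For fixed $K$ and $\gamma$, the method carries $O(\log^{K+1}n)$ bits between sessions, and any method with the optimal loss needs $(\log n)^{K-o(1)}$ bits.

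## 1 Introduction

Inverse reinforcement learning (IRL) seeks a reward function that accounts for an expert's behavior. A learner that watches the expert from a fixed position faces two difficulties: trajectories keep arriving, and parts of each one are out of sight. Arora et al. [1] formalized this setting as incremental IRL (I2RL), and developed it further in [2, 3]. The main theorem of [1] requires

$$n\ \ge\ \frac{2K^2\log(2K/\delta)}{(1-\gamma)^2\varepsilon^2}\tag{1}$$

trajectories for a log-likelihood loss of $\varepsilon+2K\varepsilon_{sampling}$. Here, $\varepsilon_{sampling}$ bounds the error in imputing the hidden features.

Faster rates are known for batch learning. Schlaginhaufen and Kamgarpour [12] obtain an $O(1/n)$ loss from fully observed trajectories. They use convexity and a nonsingular Hessian, both of which occlusion can destroy. The general theory of maximum likelihood [7, 16] does apply to occluded data. With $B=K/(1-\gamma)$, covering the weight space and converting Hellinger distance to log-likelihood loss gives

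$$O\big(B\,[K\log(nB)+\log(1/\delta)]/n\big).\tag{2}$$

This is the best earlier bound we know that holds under arbitrary occlusion, and its estimator retains the whole demonstration.

In this paper, we determine the optimal guarantee up to absolute constants. We give an I2RL method that reduces the term $BK\log(nB)$ in (2) to $BK+K\log\log n$. Next, we prove that no method, batch or incremental, can improve any remaining term. Finally, we show that the exponential dependence of the method's memory on $K$ is unavoidable. Our results concern data and memory; the method's running time is also exponential in $K$.

## 2 Background on IRL

The expert acts in a finite MDP, which the learner knows except for the reward $\theta\cdot\phi(s,a)$. The features satisfy $\phi(s,a)\in[0,1]^K$ and, as in [1], the weights lie in $\Theta=[0,1]^K$. We write

$$H=\frac1{1-\gamma},\qquad B=KH,\qquad f(X)=\sum_{t=1}^T\gamma^t\phi(s_t,a_t)\in[0,H]^K$$

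for a trajectory $X$ of length $T$. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Maximum Entropy IRL

Ziebart et al. [19] maximize entropy subject to matching feature expectations. This yields the log-linear distribution

$$P_\theta(X)\ \propto\ \mu(X)\,e^{\theta\cdot f(X)}$$

on the finite set of feasible trajectories. The known weight $\mu(X)>0$ equals one in the formulation of [1]. It may also carry the transition probabilities.

### 2.2 IRL under Occlusion

Under occlusion, the learner receives only the portion $Y$ of $X$ that lies outside a known set of hidden states. Our upper bounds allow any known observation kernel $W(y\mid X)$, so they also cover sensor noise. Define

$$q_\theta(y)=\sum_X W(y\mid X)P_\theta(X),\qquad \ell_y(\theta)=\log\frac{q_\theta(y)}{q_0(y)}.$$

All the $q_\theta$ have the same finite support $\mathbb Y$. In general, $\ell_y$ is not concave and $q_\theta$ does not determine $\theta$. Bogert et al. [5] optimize this likelihood by expectation-maximization, and Mai et al. [9] give another batch treatment of missing segments.

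## 3 Incremental IRL (I2RL)

We first specify what a session may retain and how its output is judged. We then describe our method and its guarantees.

### 3.1 Framework

**Definition 1 (Session, after [1]).** Session $i$ receives new observations $\mathcal Y_i$ and the summary left by session $i-1$. It produces a new summary, from which it computes weights $\theta^i\in\Theta$.

Session sizes are arbitrary but fixed, and $n=|\mathcal Y_{1:i}|$. The observations $Y_1,Y_2,\dots$ are independent, with a common law $Q$ on $\mathbb Y$. Up to terms that do not involve $\theta$, the average log likelihood of the demonstration and its expectation are

$$LL(\theta\mid\mathcal Y_{1:i})=\frac1n\sum_{j=1}^n\ell_{Y_j}(\theta),\qquad LL(\theta)=\mathbb E\,\ell_Y(\theta).$$

**Definition 2 (Log-likelihood loss).** Fix a maximizer $\theta^\circ$ of $LL$ over $\Theta$. The *loss* and the *demonstration loss* of $\theta$ are

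$$\mathcal E(\theta)=LL(\theta^\circ)-LL(\theta),\qquad \hat{\mathcal E}(\theta)=LL(\theta^\circ\mid\mathcal Y_{1:i})-LL(\theta\mid\mathcal Y_{1:i}).$$

The *misspecification* is $\Delta=\mathrm{KL}(Q\|q_{\theta^\circ})$.

We say that the expert *has weights* $\theta_E\in\Theta$ if $Q=q_{\theta_E}$. We then take $\theta^\circ=\theta_E$, so that $\Delta=0$ and $\mathcal E(\theta)=\mathrm{KL}(q_{\theta_E}\|q_\theta)$. The theorem of [1] is written in terms of the demonstration. We bound both losses.

### 3.2 Methods

Rhinehart and Kitani [11] carry the current weights between sessions and update them by gradient steps. Incremental latent maximum entropy IRL [1] also carries a running average of features, with the hidden portions imputed from the learner's weights. Sampling more completions brings each imputed value closer to its conditional mean under those weights. That mean need not be close to the expert's hidden features, so additional sampling alone does not remove $\varepsilon_{sampling}$.

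#### 3.2.1 Incremental Cumulant MaxEnt

Our summary does not depend on the current weights. It adapts the polynomial approximate sufficient statistics that Huggins et al. [8] introduced for generalized linear models.

Let $J=\lceil\log_2B\rceil$. Partition $\Theta$ into dyadic cubes of side $2^{-J}\le1/B$, called *cells*. There are at most $(2B)^K$ of them. On the cell with center $\bar\theta$, let $\ell_y^D$ be the Taylor polynomial of $\ell_y$ at $\bar\theta$ of total degree $D$. We write it in the variable $u=2B(\theta-\bar\theta)\in[-1,1]^K$. Since

$$\ell_y(\theta)-\ell_y(\bar\theta)=\log\mathbb E_{\bar\theta}\big[e^{(\theta-\bar\theta)\cdot f}\mid y\big]-\log\mathbb E_{\bar\theta}\,e^{(\theta-\bar\theta)\cdot f},$$

the nonconstant coefficients are scaled differences between conditional and unconditional cumulants of $f$. The first conditional cumulant is the usual E-step statistic.

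The summary consists of the count $n$ and a piecewise polynomial $F$, initially zero. A session has two steps.

**Update step.** For each new observation $Y_j$, where $j$ is its position in the whole stream, set
$$D_j=\lceil2\log_2j\rceil+5,\qquad N_j=\binom{D_j+K}{K}.$$
Round the coefficients of $\ell_{Y_j}^{D_j}$ to multiples of the largest power of two not exceeding $1/(16j^2N_j)$. Add the result to $F$ and discard $Y_j$.

**Maximization step.** Return a maximizer $\theta^i$ of $F$ over a grid in $\Theta$ of mesh at most $1/(2nB)$.

The method does not need to know the length of the stream, $\varepsilon$ or $\delta$. We state its guarantees here and prove them in the supplement. The starting point is that occlusion cannot slow the convergence of the expansion.

**Lemma 1 (Local expansion).** *For every kernel $W$, every $y\in\mathbb Y$ and all $\theta,\theta'\in\Theta$,*
$$|\ell_y(\theta)-\ell_y(\theta')|\le B\|\theta-\theta'\|_\infty,\qquad|\ell_y(\theta)-\ell_y^D(\theta)|\le2^{1-D}.$$
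*Every coefficient of $\ell_y^D$ has absolute value at most $B$.*

Because the degree grows along the stream, the approximation errors have a bounded sum.

**Lemma 2 (Demonstration likelihood).** *For every sequence of observations and every session,*
$$\max_{\theta\in\Theta}LL(\theta\mid\mathcal Y_{1:i})-LL(\theta^i\mid\mathcal Y_{1:i})\le1/n.$$
*The polynomial $F$ has at most $(2B)^KN_n$ coefficients of $O(K+\log(nB))$ bits each. For fixed $K$ and $\gamma$, the summary thus takes $O(\log^{K+1}n)$ bits.*

It remains to pass from the demonstration to the expert's distribution. For $n\ge3$ and $\delta\in(0,1)$, put

$$R=B\big(K+\log(1/\delta)\big)+K\log\log n.$$

**Lemma 3 (Uniform deviation).** *With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$|\mathcal E(\theta)-\hat{\mathcal E}(\theta)|\le\tfrac12\mathcal E(\theta)+C\Big(R/n+\sqrt{\Delta R/n}\Big).$$

The two parts of $R$ come from different scales. Across cells, log-likelihood ratios may be as large as $B$. Within a cell they are at most one, and they are nearly polynomials of degree $O(\log n)$. The statistical cost of a polynomial family depends only on the logarithm of its degree. Lemmas 2 and 3 together give our main result.

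**Theorem 1 (Confidence for incremental cumulant MaxEnt).** *Consider any finite MDP, any observation kernel, and any session with $n\ge3$. If the expert has weights $\theta_E$, then always*
$$LL(\theta_E\mid\mathcal Y_{1:i})-LL(\theta^i\mid\mathcal Y_{1:i})\le1/n,$$
*and with probability at least $1-\delta$,*
$$LL(\theta_E)-LL(\theta^i)\le\frac Cn\left(\frac{K(K+\log(1/\delta))}{1-\gamma}+K\log\log n\right).$$
*For an arbitrary law $Q$, with probability at least $1-\delta$,*
$$\mathcal E(\theta^i)\le C\Big(R/n+\sqrt{\Delta R/n}\Big).$$

The bound does not depend on the number of states, the trajectory length or the extent of the occlusion. The method and the bound on $\mathcal E$ also extend to maximum causal entropy models [18] with stochastic dynamics, on setting $B=KH^2$ (Supplement A).

## 4 Lower Bounds

An *instance* is a finite deterministic MDP with $K$ binary features, $\mu\equiv1$, and a set of occluded states. The learner knows the instance, may randomize, has unlimited computation, and outputs weights $\hat\theta\in\Theta$. We first allow it to keep all $n$ observations.

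**Theorem 2 (Optimality of the confidence bound).** *Let $K\ge1$, $\gamma\in[1/2,1)$, $0<\delta\le1/16$ and $n\ge3$. There is an instance on which, for every learner, some expert weights $\theta_E$ give*
$$\Pr\big(LL(\theta_E)-LL(\hat\theta)\ge c\min\{1,R/n\}\big)>\delta.$$

For these $\gamma$ and $\delta$, and for $\varepsilon$ below an absolute constant, the number of trajectories necessary and sufficient for loss $\varepsilon$ therefore has order

$$\frac{K(K+\log(1/\delta))}{(1-\gamma)\,\varepsilon}+\frac{K\log\log(1/\varepsilon)}{\varepsilon}.$$

This replaces (1). In particular, even with one feature and $\gamma=1/2$, no $O(1/n)$ guarantee holds uniformly over instances.

We next restrict what the learner may carry between sessions.

**Theorem 3 (Size of the summary).** *Let $\gamma\in[1/2,1)$, $n\ge16$ and $b\ge1$. Consider learners that receive one trajectory per session and keep a summary of at most $b$ bits. In each case below, there is an instance on which every such learner incurs the stated loss with probability at least $1/3$, for some $\theta_E$.*

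*(a) If $L=\lfloor\log n/(7K\log\log n)\rfloor\ge16$, the loss is at least $cL^K/(nb)$.*

*(b) If $K\ge400$ and $nb\le2^{K/100}$, the loss is at least $c$.*

By (a), matching Theorem 1 for fixed $K$, $\gamma$ and $\delta<1/3$ requires $(\log n)^{K-o(1)}$ bits. Our summary is within a factor $(\log n)^{1+o(1)}$ of this.

By (b), a summary of $\mathrm{poly}(K,\log n)$ bits cannot even deliver the guarantee (1) with the imputation term removed. To see this, fix $\gamma$ and take $n=K^3$ with $K$ large. Lemma 3 shows that the demonstration loss then also stays bounded away from zero with constant probability.

## 5 Concluding Remarks

This paper determines the worst-case log-likelihood loss of maximum entropy IRL under occlusion, jointly in $n$, $K$, $\gamma$ and $\delta$, and shows that an incremental method attains it. Our hard instances depend on $n$ and have very large state spaces, so a particular domain may admit better rates and smaller summaries. Open problems include closing the remaining gap in memory, finding the optimal dependence on $\gamma$ for causal entropy models, and identifying occlusion patterns that permit a running time polynomial in $K$.

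# Supplement

## A The Summary

**Proof of Lemma 1.** Let $z=\theta+\mathrm iv$ with $\theta,v\in\mathbb R^K$ and $B\|v\|_\infty<\pi/2$. The interval $I=\{v\cdot x:x\in[0,H]^K\}$ contains zero and has length at most $B\|v\|_\infty$. Hence $I\subset(-\pi/2,\pi/2)$.

Any positive combination of the numbers $e^{z\cdot f(X)}$ is therefore nonzero and has argument in $I$. The numerator and denominator of $q_z(y)$ are such combinations. Their principal logarithms extend $\ell_y$ holomorphically, with

$$|\operatorname{Im}\ell_y(z)|\le B\|\operatorname{Im}z\|_\infty\qquad\text{whenever }B\|\operatorname{Im}z\|_\infty<\pi/2.\tag{3}$$

Letting the imaginary part tend to zero along $v$ gives $|\nabla\ell_y(\theta)\cdot v|\le B\|v\|_\infty$. This proves the Lipschitz bound. As $\ell_y(0)=0$, it also bounds the constant coefficient by $B$.

Now suppose $G(u)=\sum_\alpha g_\alpha u^\alpha$ is holomorphic near the closed polydisc of radius 2, and $|\operatorname{Im}G|\le1$ on that polydisc. For $\alpha\ne0$, the $\alpha$-th Fourier coefficient of $\operatorname{Im}G$ on the torus of radius 2 is $2^{|\alpha|}g_\alpha/(2\mathrm i)$. Thus $|g_\alpha|\le2^{1-|\alpha|}$.

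By (3), this applies to $G(u)=\ell_y(\bar\theta+u/(2B))$, so the nonconstant coefficients are at most one in absolute value. It also applies to the one-variable function $w\mapsto G(wu)$ for each $u\in[-1,1]^K$. At $w=1$, the remainder after degree $D$ is at most $\sum_{k>D}2^{1-k}=2^{1-D}$. ∎

**Proof of Lemma 2.** For observation $j$, truncation and rounding each cause an error of at most $1/(16j^2)$. Therefore

$$\sup_{\theta\in\Theta}\Big|F(\theta)-\sum_{j\le n}\ell_{Y_j}(\theta)\Big|\le\sum_{j\ge1}\frac1{8j^2}<\frac14.$$

The sum $\sum_j\ell_{Y_j}$ is $nB$-Lipschitz, so restricting it to the grid lowers its maximum by at most $1/2$. Maximizing $F$ in its place loses at most another $1/2$.

Each stored coefficient has magnitude at most $n(B+1)$. It is a multiple of the latest rounding unit, which is at least $1/(32n^2N_n)$. Since $N_n\le2^{D_n+K}$, the bit count follows. ∎

**Causal entropy models.** The upper bounds use the model only through the holomorphic extension (3). Suppose that trajectories are instead generated by the policy $\pi_t(a\mid s)=e^{A_t(s,a)-V_t(s)}$, where $V_{T+1}=0$ and

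$$A_t(s,a)=\gamma^t\theta\cdot\phi(s,a)+\mathbb E[V_{t+1}(s')\mid s,a],\qquad V_t(s)=\log\sum_ae^{A_t(s,a)}.$$

Replace $\theta$ by $\theta+\mathrm iv$ with $KH^2\|v\|_\infty<\pi/2$. By backward induction and the argument about positive combinations, $A_t$ and $V_t$ are holomorphic, with imaginary parts in $\gamma^tI$. Hence

$$\Big|\operatorname{Im}\sum_t\log\pi_t(a_t\mid s_t)\Big|\le\sum_t\gamma^tKH\|v\|_\infty\le KH^2\|v\|_\infty.$$

Summing over hidden trajectories preserves this bound on the argument. Thus (3) holds with $B=KH^2$.

## B The Confidence Bound

We need a covering bound for polynomial images. Zhang and Kileel [17] prove one that contains the logarithm of the ambient dimension, which here would reintroduce $\log n$. We avoid that term with random hyperplanes, a standard device (see [10]).

**Lemma 4 (Polynomial images).** *Let $p:\mathbb R^K\to\mathbb R^n$ be polynomial of degree at most $D\ge1$, and let $0<\epsilon\le1$. Suppose that $M$ points of its image have Euclidean norm at most $\rho$ and pairwise distances at least $\epsilon\rho>0$. Then $M\le(CD/\epsilon)^{2K}$.*

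**Proof.** Rescale so that $\rho=1$. For two of the points $x,x'$, the angle $\varphi$ between $(x,1)$ and $(x',1)$ satisfies

$$\sin^2\varphi=\frac{\|x-x'\|^2+\|x\|^2\|x'\|^2-(x\cdot x')^2}{(1+\|x\|^2)(1+\|x'\|^2)}\ge\frac{\epsilon^2}4.$$

A standard Gaussian linear form on $\mathbb R^{n+1}$ gives these vectors opposite signs with probability $\varphi/\pi\ge\epsilon/(2\pi)$. Take $N=K+\lceil(4\pi/\epsilon)\log M\rceil$ independent forms. By a union bound, with probability at least $1/2$ the points receive distinct sign vectors in $\{\pm1\}^N$.

Warren's theorem [15] states that $N\ge K$ real polynomials of degree at most $D$ in $K$ variables realize at most $(4eDN/K)^K$ such vectors. So $w=M^{1/K}$ satisfies

$$w\le4eD\big(2+(4\pi/\epsilon)\log w\big)\le(CD/\epsilon)\sqrt w,$$

which gives the claim. ∎

Write $\nu g=n^{-1}\sum_jg(Y_j)-\mathbb Eg(Y)$. Let $Z=\sup_g|\nu g|$ over a class of functions with $|g|\le\beta$ and $\mathbb Eg^2\le\sigma^2$. Besides symmetrization, contraction and Dudley's entropy integral, we use two standard inequalities [6].

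- *Bernstein's maximal inequality.* If the class has $N$ members, then $\mathbb EZ\le C\big(\sigma\sqrt{\log(2N)/n}+\beta\log(2N)/n\big)$.
- *Talagrand's inequality.* For $x>0$, with probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+C\big(\sigma\sqrt{x/n}+\beta x/n\big)$.

**Proof of Lemma 3.** We localize in the manner of [4]. Write $\ell(\theta)$ for the function $y\mapsto\ell_y(\theta)$. For $r>0$, set

$$\Theta_r=\{\theta:\mathcal E(\theta)\le r\},\qquad v=r+\Delta,\qquad Z_r=\sup_{\theta\in\Theta_r}|\nu(\ell(\theta)-\ell(\theta^\circ))|.$$

*Step 1: variance of increments.* We claim that if $\theta,\theta'\in\Theta_r$ and $\beta\ge\max\{1,B\|\theta-\theta'\|_\infty\}$, then

$$\mathbb E(\ell(\theta)-\ell(\theta'))^2\le24\beta v.\tag{4}$$

Let $\psi(x)=e^{-x}-1+x$ and $\omega(x)=\min\{x^2,|x|\}$. Then $\omega\le3\psi$ and $\omega(x-x')\le4\omega(x)+4\omega(x')$. Also, $x^2\le\beta\omega(x)$ when $|x|\le\beta$.

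The variable $x_\theta=\log(Q(Y)/q_\theta(Y))$ satisfies $\mathbb Ee^{-x_\theta}\le1$. Hence $\mathbb E\psi(x_\theta)\le\mathrm{KL}(Q\|q_\theta)\le v$. Lemma 1 gives $|x_\theta-x_{\theta'}|\le\beta$, so

$$(x_\theta-x_{\theta'})^2\le12\beta\big(\psi(x_\theta)+\psi(x_{\theta'})\big).$$

Taking expectations proves (4).

*Step 2: across cells.* For $0\le j\le J$, choose a point of $\Theta_r$ in each dyadic cube of side $2^{-j}$ that meets $\Theta_r$. For $j=0$, choose $\theta^\circ$. Let $\Pi_j\theta$ be the point chosen in the cube containing $\theta$.

For $1\le j\le J$, there are at most $2^{jK}$ increments $\ell(\Pi_j\theta)-\ell(\Pi_{j-1}\theta)$. Each is bounded by $\beta_j=2^{1-j}B\ge1$. By (4) and the maximal inequality,

$$\begin{aligned}\mathbb E\sup_{\Theta_r}|\nu(\ell(\Pi_J\theta)-\ell(\theta^\circ))|&\le C\sum_{j=1}^J\left(\sqrt{\frac{\beta_jvjK}n}+\frac{\beta_jjK}n\right)\\&\le C\left(\sqrt{\frac{vBK}n}+\frac{BK}n\right).\end{aligned}\tag{5}$$

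*Step 3: within cells.* Let $D=\lceil\log_2n\rceil+2$. For $\theta\in\Theta_r$, put $g_\theta=\ell^D(\theta)-\ell^D(\Pi_J\theta)$. By Lemma 1, $g_\theta$ is within $1/n$ of $\ell(\theta)-\ell(\Pi_J\theta)$. Hence $|g_\theta|\le2$, and (4) with $\beta=1$ gives $\mathbb Eg_\theta^2\le48v+2/n^2$.

Let $\hat\sigma^2=\sup_{\Theta_r}n^{-1}\sum_jg_\theta(Y_j)^2$. On each cell, the vector $(g_\theta(Y_j))_{j\le n}$ is a polynomial in $\theta$ of degree at most $D$. By Lemma 4, the class has a cover in the empirical $L_2$ norm of radius $\epsilon\hat\sigma$ and size at most $(2B)^K(CD/\epsilon)^{2K}$.

Put $V=K\log(BD)$. With independent random signs $\zeta_j$, let

$$\mathcal R=\mathbb E\sup_{\Theta_r}\Big|\frac1n\sum_j\zeta_jg_\theta(Y_j)\Big|.$$

Dudley's integral gives $\mathcal R\le C\sqrt{V/n}\;\mathbb E\hat\sigma$. Symmetrization and contraction, with $|g_\theta|\le2$, give $\mathbb E\hat\sigma^2\le48v+2/n^2+C\mathcal R$. Together,

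$$\mathcal R^2\le\frac{CV}n\big(v+n^{-2}+\mathcal R\big),\qquad\text{so}\qquad\mathcal R\le C\big(\sqrt{vV/n}+V/n\big).$$

By symmetrization, the increments within cells contribute at most $2\mathcal R+2/n$ to $\mathbb EZ_r$. Since $V\le C(BK+K\log\log n)\le CR$, adding (5) yields

$$\mathbb EZ_r\le C\big(\sqrt{vR/n}+R/n\big).\tag{6}$$

*Step 4: all levels of loss.* Let $r_0=C_1(R/n+\sqrt{\Delta R/n})$ and $r_k=2^kr_0$. Apply Talagrand's inequality to $Z_{r_k}$ with

$$\beta=B,\qquad\sigma^2=24B(r_k+\Delta),\qquad x=\log(1/\delta)+k+1.$$

The failure probabilities sum to less than $\delta$, and $Bx\le(k+1)R$. Outside the failure events, (6) gives, for every $k\ge0$,

$$Z_{r_k}\le C\left(\sqrt{\frac{(r_k+\Delta)(k+1)R}n}+\frac{(k+1)R}n\right)\le\frac{r_k}4.$$

The last inequality holds for a large absolute constant $C_1$, because $k+1\le2^k$.

Given $\theta$, take the least $k$ with $\mathcal E(\theta)\le r_k$. Then $r_k\le\max\{r_0,2\mathcal E(\theta)\}$. Consequently, $|\mathcal E(\theta)-\hat{\mathcal E}(\theta)|\le Z_{r_k}\le\mathcal E(\theta)/2+r_0/4$. ∎

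**Proof of Theorem 1.** Lemma 2 gives $\hat{\mathcal E}(\theta^i)\le1/n$. Substitute this into Lemma 3 and rearrange, using $R\ge1$. An expert with weights $\theta_E$ has $\Delta=0$. ∎

## C The Lower Bounds

Throughout this section, $\gamma\ge1/2$ and $h=H/2\ge1$.

### C.1 Reductions

A *latent model* consists of a finite set of outcomes $x$, weights $\mu(x)>0$, vectors $f(x)\in[0,h]^K$, and a kernel $W$ into a finite set. It defines $P_\theta$ and $q_\theta$ as in Section 2.

**Lemma 5 (Realization by occlusion).** *Fix $n$ and a class of learners. Suppose that in some latent model each learner has, for some $\theta_E$, loss at least $\varepsilon>0$ with probability at least $p$. Then the same holds on some instance, with $\varepsilon/2$ and $2p/3$.*

**Proof.** Since $\gamma^t\le\sum_{u>t}\gamma^u$, the greedy rule writes every number in $[0,\gamma H]\supseteq[0,h]$ as $\sum_{t\ge1}\gamma^td_t$ with $d_t\in\{0,1\}$. Expand each coordinate of each $f(x)$ in this way.

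For each pair $(x,y)$, give the start state $\lceil N\mu(x)W(y\mid x)\rceil$ actions. Each action enters its own corridor, in which there are no further choices. The features at times $1,\dots,T-1$ are the digits of $f(x)$. At time $T$, the corridor reaches a state labeled $y$ with zero features. Occlude all states except these final ones.

As $N,T\to\infty$, the observed law $\tilde q_\theta$ satisfies $\log\tilde q_\theta(y)\to\log q_\theta(y)$ uniformly in $\theta\in\Theta$ and $y$. For large $N$ and $T$, every loss therefore changes by at most $\varepsilon/2$. Every sequence of $n$ observations also retains at least $2/3$ of its probability. ∎

We also use the usual reduction to testing. Suppose that candidate laws are pairwise at total variation distance at least $a$. Decode $\hat\theta$ to the candidate nearest to $q_{\hat\theta}$. By the triangle and Pinsker inequalities,

$$\text{a decoding error implies a loss of at least }a^2/2.\tag{7}$$

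**Lemma 6 (Planting a biased coordinate).** *Fix outcomes, $\mu$, $f$, and weights $\theta_1,\dots,\theta_M\in\Theta$. Suppose that the matrix $\mathbf P=(P_{\theta_m}(x))_{m,x}$ has a right inverse $U$ whose maximum absolute row sum $\|U\|_\infty$ is at most $\Lambda$. If $0<\eta\le1/(2\Lambda)$, some kernel into $\{\pm1\}^M$ gives*
$$q_{\theta_m}(y)=2^{-M}(1+\eta y_m),\qquad m=1,\dots,M.\tag{8}$$

**Proof.** Take $W(y\mid x)=2^{-M}(1+\eta(Uy)_x)$. It is positive and sums to one over $y$. The identity $\mathbf PU=I$ gives (8). ∎

The laws (8) are pairwise at total variation distance $\eta/2$. By (7), a decoding error costs at least $\eta^2/8$.

### C.2 Two Latent Models

**Lemma 7 (Grid model).** *Let $L\ge4$ be an integer, and let $M=L^K$. If $L^{7KL}\le n$ and $0<\eta\le\sqrt{M/(4n)}$, some latent model contains the laws (8).*

**Proof.** First take $K=1$. Let $\mu\equiv1$, and let both the feature values and the candidate weights be $0,1/L,\dots,(L-1)/L$. Then $\mathbf P_{mj}=z_m^j/Z_m$ for $0\le m,j<L$, where $z_m=e^{m/L^2}$ and $Z_m\le eL$.

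Solving $\mathbf Px=y$ amounts to finding the coefficients of a polynomial of degree below $L$ with values $Z_my_m$ at the nodes $z_m$. These nodes lie in $[1,e]$ and are at least $L^{-2}$ apart. The coefficients of each Lagrange basis polynomial therefore have absolute sum at most $(4L^2)^{L-1}$. Hence

$$\|\mathbf P^{-1}\|_\infty\le eL^2(4L^2)^{L-1}\le L^{3L}.$$

For general $K$, take the product of $K$ copies. Its matrix is $\mathbf P^{\otimes K}$, so we may take $\Lambda=L^{3KL}$. Then $\eta^2\Lambda^2\le L^{K+6KL}/(4n)\le1/4$, and Lemma 6 applies. ∎

The second model prevents the learner from hedging between candidates. Put $d=\lceil K/100\rceil$ and $\kappa=hK/64=B/128$.

Choose a linear map $m\mapsto\xi_m$ from $\mathbb F_2^d$ to $\mathbb F_2^K$ under which distinct messages have images at Hamming distance at least $K/4$. Such a map exists, because by Hoeffding's inequality a random one fails with probability at most $(2^d-1)e^{-K/8}<1$. Regard each $\xi_m$ as a vertex of $\Theta$. The *code model* has two kinds of outcomes:

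- a *pure* outcome for each $m$, with $f(m)=h\xi_m$ and $\mu(m)=e^{-h\|\xi_m\|_1/2}$;
- a *mixed* outcome for each ordered pair $m\ne m'$, with feature vector $(f(m)+f(m'))/2$ and weight $e^\kappa\sqrt{\mu(m)\mu(m')}$.

Let $\hat m(\theta)$ be a most probable pure outcome under $P_\theta$.

**Lemma 8 (Code model).** *Suppose that $B\ge384$, so that $\kappa\ge3$.*

*(i) Under $\theta=\xi_m$, the pure outcome $m$ has probability at least $3/4$. The probability of the pure outcome $m+m'$ depends only on $m'$.*

*(ii) For any $\theta$, if the mixed outcomes have total probability at most $1/2$, then the pure outcomes other than $\hat m(\theta)$ have total probability at most $e^{-\kappa}$.*

**Proof.** The unnormalized probabilities are $w_m=\mu(m)e^{\theta\cdot f(m)}$ for pure outcomes and $e^\kappa\sqrt{w_mw_{m'}}$ for mixed ones.

(i) At $\theta=\xi_m$, linearity gives $w_{m+m'}/w_m=e^{-h\|\xi_{m'}\|_1/2}$. These ratios do not depend on $m$, so neither does the total weight divided by $w_m$. This proves the second claim.

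For $m'\ne0$, the ratio is at most $e^{-8\kappa}$. Thus every outcome other than $m$, pure or mixed, has weight at most $e^{-3\kappa}w_m$. There are $4^d\le4e^{K/64}\le4e^\kappa$ outcomes. The other outcomes therefore have total weight at most $4e^{-2\kappa}w_m<w_m/3$.

(ii) Let $\rho=\sum_{m\ne\hat m}w_m/w_{\hat m}$. Since $\sqrt{w_mw_{\hat m}}\ge w_m$, the mixed weight is at least $2e^\kappa\rho\,w_{\hat m}$. By assumption, it is at most the pure weight $(1+\rho)w_{\hat m}$. Hence $\rho\le1/(2e^\kappa-1)\le e^{-\kappa}$. ∎

### C.3 Proof of Theorem 2

Let $\lambda=\log(1/\delta)$ and $R_1=B(K+\lambda)$. By Lemma 5, it suffices to force the stated loss with probability at least $2\delta$ in a latent model.

*The term $R_1$ when $B\ge384$.* Use the code model, and put

$$\alpha=\min\{1/2,\ \max\{d,\lambda\}/(4n)\}.$$

A mixed outcome is observed as a symbol $\bot$. A pure outcome $m'$ is observed as a blank with probability $1-\alpha$. Otherwise, it produces a *report* $(k,m'_k)$, with $k$ uniform in $\{1,\dots,d\}$.

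Draw $m$ uniformly and set $\theta_E=\xi_m$. By Lemma 8(i), the likelihood of the data depends on $m$ only through the coordinates whose indices are reported. Given the data, the remaining coordinates are independent fair bits.

We claim that there are at most $d/2$ reports with probability at least $4\delta$. If $d\ge\lambda$, their expected number is at most $d/4$, so Markov's inequality gives probability at least $1/2$. If $d<\lambda$, there are no reports with probability at least

$$(1-\alpha)^n\ge e^{-2n\alpha}\ge\sqrt\delta\ge4\delta.$$

Given such data, $\hat m(\hat\theta)$ errs on at least half of the unreported coordinates with probability at least $1/2$. So, with probability at least $2\delta$, it differs from $m$ in at least $d/4$ coordinates. We bound the loss on this event.

If $q_{\hat\theta}(\bot)>1/2$, the loss is at least $1/8$ by Pinsker's inequality, because $q_{\theta_E}(\bot)\le1/4$. Otherwise, Lemma 8 gives, for each wrong coordinate $k$,

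$$p:=q_{\theta_E}(k,m_k)\ge\frac{3\alpha}{4d},\qquad p':=q_{\hat\theta}(k,m_k)\le\frac{\alpha e^{-\kappa}}d.$$

The KL divergence is the sum, over all observations, of the nonnegative terms $p\log(p/p')-p+p'$. Each wrong coordinate contributes at least

$$\frac{3\alpha}{4d}\Big(\kappa+\log\frac34-1\Big)\ge\frac{3\alpha\kappa}{8d}.$$

In both cases, the loss is at least $\min\{1/8,3\alpha\kappa/32\}\ge c\min\{1,R_1/n\}$. The probability bound holds on average over $m$, and hence for some $m$.

*The term $R_1$ when $B<384$.* Here $R_1\le C\lambda$. Take two fully visible outcomes with $\mu\equiv1$ and feature vectors $0$ and $e_1$. The candidate weights are $0$ and $\eta e_1$, where $\eta^2=\min\{1,\lambda/n\}$.

Their laws have KL divergence at most $\eta^2/8$ and total variation distance at least $\eta/6$. Any test between two laws with divergence $x$ errs under one of them with probability at least $e^{-x}/4$ [14, Theorem 2.2]. For $n$ observations, this probability is at least $\delta^{1/8}/4\ge2\delta$. By (7), an error costs at least $\eta^2/72\ge c\min\{1,R_1/n\}$.

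*The term $K\log\log n$.* Let $C_0$ be a large absolute constant. If $\log\log n\le C_0K$, this term is at most $C_0R_1$, and we are done. Otherwise,

$$L=\left\lfloor\frac{\log n}{7K\log\log n}\right\rfloor\ge\max\{16,\sqrt{\log n}\},\qquad L^{7KL}\le n.$$

Apply Lemma 7 with $\eta^2=\log M/(4n)$. Each law (8) has KL divergence at most $\eta^2$ from the uniform law. The mutual information between a uniform $m$ and the data is therefore at most $n\eta^2$. By Fano's inequality, the probability of a decoding error is at least

$$1-\frac{n\eta^2+\log2}{\log M}\ge\frac12\ge2\delta.$$

An error costs at least

$$\frac{\eta^2}8=\frac{K\log L}{32n}\ge\frac{K\log\log n}{64n}.$$

Choosing the model for the larger of the two terms of $R$ completes the proof. ∎

### C.4 Proof of Theorem 3

Identifying $m$ from the laws (8) is Shamir's hide-and-seek problem with bias $\eta/2$. His result [13, Theorem 2] concerns possibly randomized procedures that read $n$ samples one at a time and retain $b$ bits. It states that, for $M>1$ and $\eta\le1/2$, any such procedure identifies some $m$ with probability at most

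$$\frac3M+21\sqrt{\frac{n(\eta/2)^2b}M}.$$

This is below $1/2$ when $M\ge16$ and $n\eta^2b\le M/2000$. Under these conditions, (7) and Lemma 5 give an instance with loss at least $\eta^2/16$ with probability at least $1/3$. It remains to realize the laws (8) in each case.

(a) Since $L\le\log n$, we have $L^{7KL}\le n$. Apply Lemma 7 with $M=L^K$ and $\eta^2=M/(2000nb)$.

(b) Use the code model with the candidates $\xi_m$. Here $B\ge800$ and $M=2^d\ge\max\{16,nb\}$. By Lemma 8(i), the square block of $\mathbf P$ indexed by the pure outcomes is within $1/2$ of the identity in $\|\cdot\|_\infty$. Its inverse therefore has norm at most 2. Adding zero rows for the mixed outcomes gives a right inverse of $\mathbf P$ with the same norm. Apply Lemma 6 with $\Lambda=2$ and $\eta^2=1/2000$. ∎
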